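# One Product Suffices — A Short Proof of the Correlation-aware Label Privacy Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Xue et al. introduced correlation-aware label local differential privacy (CLLDP) and the protocol $k$ heads response ($k$HR). Their central result bounds the label leakage of $r$ rounds of $k$HR, and its case $r=1$ is the guarantee for the protocol itself. The published proof is a recursion on ratios of sums, carried out for $k=1$. We prove the bound by expanding one product, with no recursion and no auxiliary lemma. As in the original model, users are independent and the belief parameters must not underestimate the true adversarial beliefs. The proof covers every $k$ and adaptively chosen attribute sets, whether nested or not. It passes through a slightly stronger bound, which we show is attained. The privacy guarantees for Naïve Bayes and decision tree training follow in a few lines.

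**Index Terms**—Local differential privacy; Label privacy; Composition.

## 1 Introduction

Training data often pair a sensitive label with attributes that predict it. Randomizing the label alone therefore need not hide it [2]. Xue et al. [1] address this by requiring that a user's reports have nearly the same distribution under any two labels, where the attributes are drawn conditionally on the label. Their protocol $k$HR meets this requirement with noise calibrated to an *adversarial belief* $\omega$.

The difficulty arises when a user reports several times, as in decision tree training. All her reports depend on the same attributes, so they are dependent even when the label is given, and their privacy budgets do not simply add.

**Example 1.** *Take two rounds of $k$HR, each with belief $0.1$ and label likelihood ratio at most $2$. Adding budgets would suggest a joint ratio of at most $4$. The joint ratio can in fact be $13$ (Theorem 4).*

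Theorem 5 of [1] bounds this joint ratio. We regard it as the main theorem of that paper, since it contains the guarantee for $k$HR (Theorem 2 there) and yields the guarantees for both learning tasks (Theorems 4 and 7 there).

Our proof rests on one observation. **Once the reports are fixed, their probability given the label is a nonnegative combination of probabilities of intersections, and an intersection is no more likely than any of its members.** Our contributions are as follows.

- We give a direct proof of the multi-round bound for independent users and valid belief parameters. It allows every $k$ and adaptive choices of the parameters.
- We deduce all the other privacy theorems of [1], and remove the monotonicity hypothesis from its Theorem 6.
- We determine the worst-case leakage for prescribed beliefs and budgets. It equals the bound of [1] when the beliefs are nonincreasing.

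Sec. 2 recalls the definitions and Sec. 3 describes the multi-round setting. Sec. 4 contains the main proof, which Sec. 5 applies to learning tasks. Sec. 6 proves tightness. Sec. 7 discusses earlier work and Sec. 8 concludes.

## 2 Preliminaries

The notions in this section are those of [1]. We write $[n]=\{1,\dots,n\}$.

### 2.1 Correlation-aware Label Local Differential Privacy

A user holds a tuple $d$ of categorical attributes and a label $l$. Given $l$, the attributes follow a fixed distribution. For an attribute combination $s$, let $d^s$ be its value in $d$. A probability $\Pr\{\cdot\mid l\}$ is taken over both the attributes and the mechanism.

**Definition 1.** *The label privacy leakage of a mechanism with output $o$ is*

$$\mathrm{PL}=\sup_{o,l,l'}\frac{\Pr\{o\mid l\}}{\Pr\{o\mid l'\}}.$$

*The mechanism is $\epsilon$-CLLDP, with respect to given belief parameters, if $\mathrm{PL}\le e^\epsilon$ whenever those parameters are valid in the sense of Definition 2.*

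### 2.2 $k$ Heads Response

Fix $s$, and let $m$ be the domain size of the pair $x=(d^s,l)$. The parameters of $k$HR are an integer $1\le k\le m/2$ and a probability $k/m\le p<1$. We identify the reported bit vector with the set $K$ of its ones. With probability $p$, the report is a uniform $k$-subset containing $x$. Otherwise it is a uniform $k$-subset avoiding $x$.

A given $k$-subset thus has probability $p/\binom{m-1}{k-1}$ if it contains $x$, and $c=(1-p)/\binom{m-1}{k}>0$ if it does not. The ratio of these two numbers is $\theta=\frac{(m-k)p}{k(1-p)}\ge1$. With $\lambda=\theta-1\ge 0$, this reads

$$\Pr\{K\mid d\}=c\,(1+\lambda\mathbf 1_H),\qquad H=\{(d^s,l)\in K\}.\tag{1}$$

We call $H$ a *hit*. For fixed $K$, it is an event about the tuple alone.

**Definition 2.** *Let $K_s$ be the set of attribute values occurring in a report $K$. The adversarial belief is $\omega_s=\max_{K,l}\Pr\{d^s\in K_s\mid l\}$. A parameter $\omega$ is valid if $\omega_s\le\omega\le1$.*

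A hit implies $d^s\in K_s$. So for valid $\omega$, every fixed report and every label,

$$\Pr\{H\mid l\}\le\omega.\tag{2}$$

Running $k$HR with *budget* $\epsilon\ge0$ means taking $p=\frac{k(e^\epsilon+\omega-1)}{ke^\epsilon+m\omega-k}$, which is equivalent to

$$e^\epsilon=1+\omega(\theta-1).\tag{3}$$

## 3 Problem Formulation

A user takes part in $r$ rounds. In round $j$ she runs $k$HR with fresh coins on a combination $s^j$, using a size $k_j$, a valid belief parameter $\omega_j$ and a budget $\epsilon_j\ge0$. The quantities in (1) for that round carry the subscript $j$. A round in which she stays silent is recorded as $K_j=\emptyset$, with $c_j=1$ and $\lambda_j=\epsilon_j=0$.

Let $Z$ collect the other users' tuples and all coins except those of her own $k$HR calls. Users are independent, as in [1], so $Z$ is independent of her tuple and of her $k$HR coins. The parameters of round $j$ may be any function of $Z$ and $K_1,\dots,K_{j-1}$. We call this an *adaptive $k$HR protocol*.

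Everything the collector sees, including group indices and intermediate models, is a function of $Z$ and the *transcript* $o=(K_1,\dots,K_r)$. A constant bound on the likelihood ratio that holds for every value of $Z$ and every $o$ survives averaging, so it also holds for the collector's view. We therefore fix $Z$ from now on. A transcript then determines the parameters of all its rounds, and we write

$$\mathrm{PL}_j(o)=\max_{l,l'}\frac{\Pr\{K_1,\dots,K_j\mid l\}}{\Pr\{K_1,\dots,K_j\mid l'\}}.$$

## 4 Privacy Analysis of $k$HR

### 4.1 The Multi-round Bound

For a set of rounds $T\subseteq[r]$, put

$$\lambda_T=\prod_{j\in T}\lambda_j,\qquad \omega_T=\min_{j\in T}\omega_j,\qquad \lambda_\emptyset=\omega_\emptyset=1.$$

**Theorem 1.** *In an adaptive $k$HR protocol with independent users and valid belief parameters, every transcript satisfies $\mathrm{PL}_r(o)\le U_r\le B_r$, where*

$$U_r=\sum_{T\subseteq[r]}\lambda_T\,\omega_T,\qquad B_r=1+\sum_{j=1}^r\omega_j(\theta_j-1)\prod_{i<j}\theta_i.$$

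*If $\omega_1\ge\dots\ge\omega_r$, then $U_r=B_r$.*

*Proof.* Fix $o$ and let $C=c_1\cdots c_r>0$. Multiply (1) over the rounds, average over the attributes, and expand:

$$\Pr\{o\mid l\}=C\cdot\mathrm E\Big[\prod_{j=1}^r(1+\lambda_j\mathbf 1_{H_j})\,\Big|\,l\Big]=C\sum_{T\subseteq[r]}\lambda_T\Pr\Big\{\bigcap_{j\in T}H_j\,\Big|\,l\Big\}.\tag{4}$$

The term $T=\emptyset$ equals $1$. By (2), every other term lies between $0$ and $\lambda_T\omega_T$. Hence $C\le\Pr\{o\mid l\}\le CU_r$ for every label, which gives $\mathrm{PL}_r(o)\le U_r$.

The sets $T$ with largest element $j$ have total weight $\sum\lambda_T=\lambda_j\prod_{i<j}(1+\lambda_i)$. Each has $\omega_T\le\omega_j$, with equality if the beliefs are nonincreasing. Summing over $j$ gives both claims about $B_r$. □

Collecting the coefficient of each product $\theta_1\cdots\theta_j$ gives

$$B_r=1-\omega_1+\omega_r\prod_{i=1}^r\theta_i+\sum_{j=1}^{r-1}(\omega_j-\omega_{j+1})\prod_{i=1}^j\theta_i,$$

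where $\theta_j=(e^{\epsilon_j}+\omega_j-1)/\omega_j$ by (3). This is exactly the bound of [1, Theorem 5], whose proof is now complete.

### 4.2 A Single Round

For $r=1$, Theorem 1 says that $k$HR is $\epsilon$-CLLDP with

$$e^\epsilon=\omega\cdot\frac{(m-k)p}{k(1-p)}+1-\omega,$$

which is [1, Theorem 2].

The proof used only (1) and (2), and $c$ may depend on $K$. It therefore also covers the basic solution of [1], which keeps each bit of the one-hot encoding of $x$ independently with probability $p\in[1/2,1)$ and flips it otherwise. For that mechanism, (1) holds with $c=p^{m-|K|-1}(1-p)^{|K|+1}$ and $\theta=p^2/(1-p)^2$. Its leakage is thus at most $\omega p^2/(1-p)^2+1-\omega$, which is [1, Theorem 1].

## 5 Machine Learning under CLLDP

### 5.1 Naïve Bayes

In the Naïve Bayes scheme of [1], a user samples one attribute independently of her data and runs $k$HR once with budget $\epsilon$. The sampled index is part of $Z$, and $U_1=e^\epsilon$ by (3). So the scheme is $\epsilon$-CLLDP, which is [1, Theorem 4].

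### 5.2 Decision Tree

We first bound the cost of one additional round.

**Theorem 2.** *In the setting of Theorem 1, for $r>1$,*

$$\mathrm{PL}_r(o)\le\theta_r\,\mathrm{PL}_{r-1}(o)\qquad\text{and}\qquad U_r\le\theta_rU_{r-1}.$$

*Consequently, let $b\ge \mathrm{PL}_{r-1}(o)$ and $\epsilon^{re}=\epsilon-\log b$, and suppose that*

$$e^{\epsilon_r}\le\omega_re^{\epsilon^{re}}+1-\omega_r.\tag{5}$$

*Then $\mathrm{PL}_r(o)\le e^\epsilon$. If $b\ge U_{r-1}$, then also $U_r\le e^\epsilon$.*

*Proof.* The last factor of the product in (4) lies in $[1,\theta_r]$, which gives the first inequality. Adding $r$ to a set $T\subseteq[r-1]$ multiplies $\lambda_T$ by $\lambda_r$ and cannot increase $\omega_T$, which gives the second. By (3), condition (5) says precisely that $\theta_rb\le e^\epsilon$. □

This proves [1, Theorem 6] without its hypothesis $\omega_r\le\omega_{r-1}$. It applies whether the residual budget is computed from the true leakage or from the bound $B_{r-1}$.

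The decision tree scheme [1, Algorithm 4] is an adaptive $k$HR protocol with $dep$ rounds, where $dep$ is the maximal depth. It uses a fixed $k$, nested combinations $s^1\subseteq s^2\subseteq\cdots$, and the beliefs $\omega_j=\omega_{s^j}$. A user is silent when her combination is unchanged, and we pad an early stop with such rounds. Otherwise her budget is

$$\epsilon_1=\frac{\epsilon}{dep},\qquad \epsilon_r=\min\Big\{\frac{\epsilon^{re}}{dep-r+1},\ \log\big(\omega_re^{\epsilon^{re}}+1-\omega_r\big)\Big\}\quad(r>1),\tag{6}$$

with $\epsilon^{re}=\epsilon-\log B_{r-1}$. The rule for growing the tree plays no role in the analysis.

**Theorem 3.** *Let $\epsilon\ge0$. An adaptive $k$HR protocol with $dep$ rounds, independent users and valid belief parameters is $\epsilon$-CLLDP if its nonsilent rounds follow (6) with $\epsilon^{re}=\epsilon-\log U_{r-1}$. The decision tree scheme of [1] is such a protocol.*

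*Proof.* We have $U_1=e^{\epsilon_1}\le e^\epsilon$. If $U_{r-1}\le e^\epsilon$, then $\epsilon^{re}\ge0$, so $\epsilon_r$ is nonnegative and satisfies (5), whether or not the round is silent. Theorem 2 gives $U_r\le e^\epsilon$. Thus $\mathrm{PL}_{dep}(o)\le U_{dep}\le e^\epsilon$ for every transcript.

For fixed $k$, the belief $\omega_s$ is the largest probability, under any label, of a set of at most $k$ values of $s$. Projecting such a set from $s^j$ to $s^{j-1}$ neither increases its size nor decreases its probability. So the beliefs of the decision tree scheme are nonincreasing, and $B_{r-1}=U_{r-1}$ by Theorem 1. □

This proves [1, Theorem 7].

## 6 Tightness

No bound that depends only on $k$, the beliefs and the budgets can improve on $U_r$.

**Theorem 4.** *Let $k\ge1$, $\omega_1,\dots,\omega_r\in(0,1]$ and $\epsilon_1,\dots,\epsilon_r\ge0$. There are a data distribution and fixed combinations $s^j$, with beliefs exactly $\omega_j$, for which $r$ rounds of $k$HR with these budgets have leakage $U_r$. If the $\omega_j$ are nonincreasing, the combinations can be taken nested.*

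*Proof.* Use two labels and attributes independent of the label. Fix an integer $N\ge1/\min_j\omega_j$. Independently draw $\xi$ uniformly from $[0,1]$, $a^0$ uniformly from $[k]$, and $y_1,\dots,y_r$ uniformly from $[N]$. For $j\in[r]$, set $a^j=0$ if $\xi\le\omega_j$, and $a^j=y_j$ otherwise.

Take $s^j=\{a^0,a^j\}$. Its $k$ values with $a^j=0$ have probability $\omega_j/k$ each. Every other value has probability at most $1/(kN)\le\omega_j/k$. Hence its belief is $\omega_j$.

Let $K_j$ consist of these $k$ values, each paired with label $1$. Under label $1$, the hit $H_j$ is the event $\{\xi\le\omega_j\}$, so (4) equals $CU_r$. Under label $2$ there are no hits, so (4) equals $C$. The ratio is $U_r$, which is the maximum by Theorem 1.

If the $\omega_j$ are nonincreasing, then $a^j=0$ forces $a^1=\dots=a^{j-1}=0$. The same argument then applies to $s^j=\{a^0,a^1,\dots,a^j\}$. □

In Example 1 we have $\lambda_1=\lambda_2=10$, so $U_2=1+1+1+10=13$.

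## 7 Related Work

The model, the protocols, the bound $B_r$ and the allocation (6) are due to Xue et al. [1], whose proof is the only earlier one we know. They first prove the single-round bound. For several rounds they set $k=1$, write the leakage as a ratio of nested sums, sum out the newest attribute, bound a remainder ratio and solve the resulting recursion. A second recursive estimate, using monotone beliefs, gives their Theorem 6.

Identity (4) replaces both the base case and the first recursion. It treats one label at a time and never conditions the attributes on earlier reports, so the nesting of the combinations, the value of $k$ and adaptivity need no separate argument. Bounding one factor replaces the second recursion. For $r=1$ alone, our argument is a condensed form of the averaging in [1], and we claim no new idea there.

The remaining theorem of [1], its Theorem 3, concerns variance and is not used in any privacy proof. We do not reprove it, because its claim that the variance increases with $k$ while $\omega_s<1$ fails in general. Take two labels, attribute distribution $(0.9,0.05,0.05)$ under both, and $e^\epsilon=5/4$. For $k=1,2$ the beliefs are $0.9$ and $0.95$. With $n$ users and true frequency $f_x$, Eq. (7) of [1] gives the variances $(68.4+14.4f_x)/n$ and $(52.5+4.5f_x)/n$, respectively.

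The ingredients of our proof are classical. The sampling rule of $k$HR is that of subset selection [3], [4], and two-valued likelihoods such as (1) are the staircase form of [5]. Fixing the transcript is the usual way to handle adaptive privacy parameters, as in [6]. The bound on an intersection is Fréchet's inequality [7]. The extremality of nested events, which underlies Theorems 1 and 4, is a special case of the extremality of comonotone couplings for supermodular functions [8], [9]. Our contribution is to reduce the CLLDP bound to this elementary case.

CLLDP can be viewed as an instance of Pufferfish privacy [10], where composition can fail. Bai et al. [11] give necessary conditions and sufficient conditions for linear composition in that framework. Jayawardana et al. [12], [13] compute and bound the leakage between correlated attributes under local differential privacy by optimizing ratios of linear forms. An expression of the same shape as (3) appears in [13, Theorem IV.3], and is also familiar from amplification by subsampling [14]. Our proofs do not rely on these results.

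## 8 Conclusion

For independent users and valid belief parameters, the multi-round label privacy bound for $k$HR follows from expanding the likelihood of a transcript. The same expansion gives the other privacy guarantees of [1] and identifies the worst case. It also suggests a direction for further work: any additional bound on the probability of several simultaneous hits can be inserted directly into (4), and may allow larger budgets on particular data distributions.
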